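\documentclass[journal,compsoc,onecolumn]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,bm}
\usepackage{algorithm,algorithmic}

\newcommand\norm[1]{\lVert #1 \rVert}
\newcommand\prox[1]{\operatorname{prox}_{#1}}
\newcommand\sign{\operatorname{sign}}
\newcommand\sJ{\mathcal{J}}
\newcommand\sM{\mathcal{M}}
\newcommand\R{\mathbb{R}}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}{\begin{IEEEproof}}{\end{IEEEproof}}

\begin{document}

\title{The $\ell_{1,\infty}$ prox in two moves}
\author{Claude}
\date{Autonomous unpublished manuscript}
\markboth{Preprint, January 2027}{The $\ell_{1,\infty}$ prox in two moves}

\IEEEtitleabstractindextext{%
\begin{abstract}
Soft-thresholding is the proximal operator of the vector $\ell_1$ norm. B\'ejar, Dokmani\'c, and Vidal showed that the proximal operator of the mixed $\ell_{1,\infty}$ matrix norm is again a soft-thresholding, with one threshold per column, and they gave formulas for the thresholds. Earlier proofs either solve a Karush--Kuhn--Tucker system, or construct the thresholds from the root of an auxiliary function and then verify them. We give a simpler proof that needs neither step. We define the threshold of a column as the largest amount by which the operator changes one of its entries. Two small moves of the minimizer produce a chain of inequalities whose ends coincide, and the formulas are its equality case. The proof treats all inputs at once and uses only the existence of a minimizer. The known lower bounds on the norm of the solution and the finite convergence of the associated algorithm follow from one further inequality.
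\end{abstract}

\begin{IEEEkeywords}
Proximal operator, mixed norm, soft-thresholding, elementary proof.
\end{IEEEkeywords}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}

\IEEEPARstart{M}{any} estimators in machine learning and signal processing minimize a smooth loss together with a non-smooth norm. Proximal methods handle the norm through its proximal operator, and they are most useful when this operator has an explicit description \cite{bach,parikh}. This paper concerns the derivation of one such description.

\subsection{Motivation}
For a matrix $\bm X=[\bm x_1,\ldots,\bm x_m]\in\R^{n\times m}$, consider the mixed norms
\begin{equation}
\norm{\bm X}_{1,\infty}=\max_{1\le i\le m}\norm{\bm x_i}_1,
\qquad
\norm{\bm X}_{\infty,1}=\sum_{i=1}^m\norm{\bm x_i}_\infty .
\end{equation}
A constraint on the second norm tends to remove entire columns, which makes it a tool for variable selection and multi-task learning \cite{turlach,quattoni}. Enforcing the constraint calls for projections onto an $\ell_{\infty,1}$ ball or, equivalently, for the proximal operator of the first norm.

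The main result of B\'ejar, Dokmani\'c, and Vidal \cite[Proposition~1 and Corollary~1]{bejar} states that this operator soft-thresholds each column. It also expresses the thresholds and the norm of the solution in terms of the entries that reach their threshold. Our aim is to obtain this result directly from the definition of the operator.

\subsection{Prior work}
Quattoni et al.\ \cite{quattoni} characterized the projection through the Karush--Kuhn--Tucker (KKT) conditions. The proof in \cite{bejar} follows this route for the proximal operator. It reduces to non-negative matrices by a lemma on signs, passes to a constrained problem, and solves a KKT system with $m+nm$ multipliers. Cohen \cite{cohen} uses $m$ multipliers together with the subdifferential of the $\ell_1$ norm.

The simplest earlier proof we know of is due to Condat \cite[Section~3]{condat26}, and it avoids the KKT theorem. After removing the signs and the trivial case, it inverts a piecewise affine function for each column. It then shows that the sum of the positive parts of these inverses is continuous and decreasing, and hence takes the value of the radius at a unique point. A candidate is built from this point and checked against the variational inequality for projections, using H\"older's inequality. To reach the proximal operator, one adds the Moreau decomposition \cite{moreau} and the duality of the two norms.

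Our argument has standard ingredients. The two inequalities that we derive are instances of the usual optimality conditions for a problem regularized by a norm \cite{bach}. The equality case of H\"older's inequality has been used to interpret such conditions for sums of group norms \cite{jenatton,mairal} and for the $\ell_{2,\infty}$ norm \cite{hertrich}.

\subsection{Contributions}
We start from the minimizer and read the thresholds off its residual. There is then nothing to construct: no multipliers, no inverse functions, no root, and no candidate to verify. The signs of the solution, its soft-thresholding form, and the equations for the thresholds all come from the single line \eqref{eq:chain}. The proof invokes no optimality or duality theorem. It also covers small inputs, for which the formula in \cite{bejar} for the norm of the solution needs a positive part.

The proof of the main result is the proof of Proposition~\ref{prop:main}. The rest of the paper recovers the corollaries, the lower bounds, and the convergence result of \cite{bejar}. The results and the algorithm are due to the works cited above, and our contribution is the shorter derivation.

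\section{Notation and proximal operators}
As in \cite{bejar}, $x_{ij}$ denotes the $j$th entry of the $i$th \emph{column} of $\bm X$. The operations $|\cdot|$, $\sign(\cdot)$, $[\cdot]_+=\max(\cdot,0)$, and the product $\odot$ act entrywise, with $\sign(0)=0$. We write $\bm 1$ for the vector of ones and $\langle\bm X,\bm Y\rangle=\sum_{i,j}x_{ij}y_{ij}$.

Fix $\bm V\in\R^{n\times m}$ and $\lambda>0$, and put $\bm U=|\bm V|$. By definition, $\prox{\lambda\norm{\cdot}_{1,\infty}}(\bm V)$ is the minimizer of
\begin{equation}\label{eq:F}
F(\bm X)=\lambda\norm{\bm X}_{1,\infty}+\tfrac12\norm{\bm V-\bm X}_F^2 .
\end{equation}
It exists because $F$ is continuous and coercive, and it is unique because $F$ is strictly convex.

One expression will appear repeatedly. For a non-empty set $\sM\subseteq\{1,\ldots,m\}$ and a family $\sJ=(\sJ_i)_{i\in\sM}$ of non-empty subsets of $\{1,\ldots,n\}$, let
\begin{equation}\label{eq:T}
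T(\sM,\sJ)=\frac{\sum_{i\in\sM}\frac{1}{|\sJ_i|}\sum_{j\in\sJ_i}u_{ij}-\lambda}{\sum_{i\in\sM}\frac{1}{|\sJ_i|}} .
\end{equation}
Clearing the denominator shows that, for every real $t$,
\begin{equation}\label{eq:identity}
\big(T(\sM,\sJ)-t\big)\sum_{i\in\sM}\frac{1}{|\sJ_i|}
=\sum_{i\in\sM}\frac{\sum_{j\in\sJ_i}u_{ij}-t}{|\sJ_i|}-\lambda .
\end{equation}

\section{Derivation of the mixed $\ell_{1,\infty}$ norm proximal operator}
We test the minimizer against two moves. The first shrinks it toward zero. The second pushes one entry of every column toward $\bm V$. Since the norm is a maximum over the columns, these $m$ pushes are paid for only once.

\begin{proposition}[Proximal operator]\label{prop:main}
Let $\bm X^\star=\prox{\lambda\norm{\cdot}_{1,\infty}}(\bm V)$ and $t^\star=\norm{\bm X^\star}_{1,\infty}$. There is a vector $\bm\mu\in\R^m_+$ such that
\begin{equation}\label{eq:X}
\bm X^\star=\sign(\bm V)\odot\big[\bm U-\lambda\bm 1\bm\mu^{\mathsf T}\big]_+ ,
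\end{equation}
the sets
\begin{equation}\label{eq:sets}
\sM^\star=\{i:\norm{\bm u_i}_1\ge t^\star\},\qquad
\sJ_i^\star=\{j:u_{ij}\ge\lambda\mu_i\}
\end{equation}
are non-empty, and
\begin{align}
\mu_i&=\Big[\frac{\sum_{j\in\sJ_i^\star}u_{ij}-t^\star}{\lambda|\sJ_i^\star|}\Big]_+,\qquad i=1,\ldots,m,\label{eq:mu}\\
t^\star&=\big[T(\sM^\star,\sJ^\star)\big]_+ .\label{eq:t}
\end{align}
If $\norm{\bm V}_{\infty,1}\ge\lambda$, then $\sum_i\mu_i=1$ and $t^\star=T(\sM^\star,\sJ^\star)$.
\end{proposition}

\begin{proof}
Write $\bm X=\bm X^\star$ and $t=t^\star$, and define
\[
\bm R=\bm V-\bm X,\qquad \theta_i=\norm{\bm r_i}_\infty,\qquad \mu_i=\theta_i/\lambda .
\]

\emph{The two moves.} Let $0<\varepsilon<1$.
\begin{itemize}
\item Replace $\bm X$ by $(1-\varepsilon)\bm X$. Then $F$ changes by
$\varepsilon\big(\langle\bm R,\bm X\rangle-\lambda t\big)+\varepsilon^2\norm{\bm X}_F^2/2$.
\item In each column $i$, choose one $j$ with $|r_{ij}|=\theta_i$ and add $\varepsilon\sign(r_{ij})$ to $x_{ij}$. The norm of $\bm X$ grows by at most $\varepsilon$, so the change in $F$ is at most
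$\varepsilon\big(\lambda-\sum_i\theta_i\big)+m\varepsilon^2/2$.
\end{itemize}
Neither change can be negative. Dividing by $\varepsilon$ and letting $\varepsilon\to0$ gives the first and last inequalities in
\begin{equation}\label{eq:chain}
\lambda t\;\le\;\sum_{i,j}r_{ij}x_{ij}\;\le\;\sum_i\theta_i\norm{\bm x_i}_1\;\le\;t\sum_i\theta_i\;\le\;\lambda t ,
\end{equation}
the last one in the form $\sum_i\theta_i\le\lambda$. The middle two hold term by term. Equality must therefore hold in every term:
\begin{equation}\label{eq:equalities}
r_{ij}x_{ij}=\theta_i|x_{ij}|,\qquad
\theta_i\big(t-\norm{\bm x_i}_1\big)=0,\qquad
t\Big(\lambda-\sum_i\theta_i\Big)=0 .
\end{equation}

\emph{The first equality gives \eqref{eq:X}.} If $x_{ij}\ne0$, then $r_{ij}=\theta_i\sign(x_{ij})$, so $v_{ij}=\sign(x_{ij})(|x_{ij}|+\theta_i)$. If $x_{ij}=0$, then $u_{ij}=|r_{ij}|\le\theta_i$. In both cases $x_{ij}=\sign(v_{ij})[u_{ij}-\theta_i]_+$. In particular $|r_{ij}|=\min(u_{ij},\theta_i)$, so $\sJ_i^\star$ contains the index chosen in the second move.

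\emph{The second equality gives \eqref{eq:mu}.} By \eqref{eq:X}, $\norm{\bm x_i}_1=\sum_{j\in\sJ_i^\star}(u_{ij}-\theta_i)$. If $\norm{\bm x_i}_1=t$, as happens for at least one $i$, then $i\in\sM^\star$ and
\[
\theta_i=\frac{\sum_{j\in\sJ_i^\star}u_{ij}-t}{|\sJ_i^\star|}.
\]
If $\norm{\bm x_i}_1<t$, then $\theta_i=0$ and $\bm x_i=\bm v_i$, so $i\notin\sM^\star$ and this quotient is negative.

\emph{The third equality gives \eqref{eq:t}.} By the previous step and \eqref{eq:identity}, $T(\sM^\star,\sJ^\star)-t$ has the sign of $\sum_i\theta_i-\lambda$. If $\sum_i\theta_i=\lambda$, then $t=T(\sM^\star,\sJ^\star)$. If $\sum_i\theta_i<\lambda$, then $t=0>T(\sM^\star,\sJ^\star)$. In the latter case $\bm R=\bm V$, so $\norm{\bm V}_{\infty,1}=\sum_i\theta_i<\lambda$, which proves the last assertion.
\end{proof}

We keep the notation $\bm R=\bm V-\bm X^\star$ and $\theta_i=\lambda\mu_i$ from now on.

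\paragraph*{Remark (the statement in \cite{bejar})}
Proposition~1 of \cite{bejar} concerns the minimization of $t+\norm{\bm X-\bm U}_F^2/(2\lambda)$ subject to $\bm x_i\ge\bm 0$ and $\bm 1^{\mathsf T}\bm x_i\le t$. This is the case $\bm V=\bm U$ above, since the best $t$ is $\norm{\bm X}_{1,\infty}$ and the minimizer \eqref{eq:X} is then non-negative. The formula for $t^\star$ appears there without the positive part. We have proved it in that form whenever $\norm{\bm V}_{\infty,1}\ge\lambda$. For smaller inputs the positive part is necessary: if $n=m=1$, $\bm V=1$, and $\lambda=2$, then $t^\star=0$ while $T=-1$.

\begin{corollary}[Zero solution and vector case]\label{cor:zero}
We have $\bm X^\star=\bm 0$ if and only if $\norm{\bm V}_{\infty,1}\le\lambda$. If $\bm V$ is a single column $\bm v$, then $\bm X^\star=\sign(\bm v)\odot[|\bm v|-\lambda\bm 1]_+$.
\end{corollary}
\begin{proof}
If $\bm X^\star=\bm 0$, then $\norm{\bm V}_{\infty,1}=\sum_i\theta_i\le\lambda$. Otherwise $\lambda=\sum_i\theta_i<\norm{\bm V}_{\infty,1}$, because $\theta_i\le\norm{\bm v_i}_\infty$, strictly so when $\bm x_i^\star\ne\bm 0$. For a single column, either $\mu_1=1$ or both sides of the formula vanish.
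\end{proof}

\begin{corollary}[Projection]\label{cor:proj}
The point of the ball $\{\bm Z:\norm{\bm Z}_{\infty,1}\le\lambda\}$ nearest to $\bm V$ is
$\bm R=\sign(\bm V)\odot\min(\bm U,\lambda\bm 1\bm\mu^{\mathsf T})$.
\end{corollary}
\begin{proof}
The ball contains $\bm R$ because $\sum_i\theta_i\le\lambda$. Every $\bm Z$ in the ball satisfies $\langle\bm Z,\bm X^\star\rangle\le\sum_i\norm{\bm z_i}_\infty\norm{\bm x_i^\star}_1\le\lambda t^\star=\langle\bm R,\bm X^\star\rangle$. Expanding the square of $\bm V-\bm Z=\bm X^\star+(\bm R-\bm Z)$ then gives
$\norm{\bm V-\bm Z}_F^2\ge\norm{\bm V-\bm R}_F^2+\norm{\bm R-\bm Z}_F^2$.
\end{proof}

\paragraph*{Remark (complex matrices)}
The same proofs apply over $\mathbb C$, with $\sign(z)=z/|z|$ for $z\neq0$ and with each product $r_{ij}x_{ij}$, including those in inner products, read as $\operatorname{Re}(\overline{r_{ij}}\,x_{ij})$.

\section{Computing the mixed $\ell_{1,\infty}$ norm proximal operator}
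The sets \eqref{eq:sets} depend on the solution, so an algorithm has to search for them. We first show that a wrong choice of sets can only underestimate $t^\star$. We then apply this fact to the iteration of \cite{bejar}.

\subsection{Lower bounds on the norm}
The next lemma is the matrix analogue of a familiar bound for projections onto the simplex \cite{condat16}.

\begin{lemma}[Every choice of sets gives a lower bound]\label{lem:lb}
For all $\sM$ and $\sJ$ as in \eqref{eq:T}, we have $T(\sM,\sJ)\le t^\star$.
\end{lemma}
\begin{proof}
Since $\sum_{j\in\sJ_i}(u_{ij}-\theta_i)\le\sum_j[u_{ij}-\theta_i]_+\le t^\star$, we have
\begin{equation}\label{eq:quotient}
\frac{\sum_{j\in\sJ_i}u_{ij}-t^\star}{|\sJ_i|}\le\theta_i .
\end{equation}
Sum over $i\in\sM$, and use $\sum_i\theta_i\le\lambda$ and \eqref{eq:identity}.
\end{proof}

Taking every $\sJ_i$ to be $\{1,\ldots,n\}$, or taking one largest entry from each of the $m$ columns of $\bm U$, gives Lemmas~2 and~3 of \cite{bejar}:
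\begin{equation}\label{eq:bounds}
t^\star\ge\frac{\sum_{i\in\sM}\norm{\bm v_i}_1-n\lambda}{|\sM|},
\qquad
t^\star\ge\frac{\norm{\bm V}_{\infty,1}-\lambda}{m}.
\end{equation}
Combining the lemma with \eqref{eq:t}, and \eqref{eq:quotient} with \eqref{eq:mu}, removes the unknown sets from the formulas:
\begin{equation}\label{eq:max}
t^\star=\Big[\max_{\sM,\sJ}T(\sM,\sJ)\Big]_+,
\qquad
\mu_i=\Big[\max_{\sJ_i\neq\emptyset}\frac{\sum_{j\in\sJ_i}u_{ij}-t^\star}{\lambda|\sJ_i|}\Big]_+ .
\end{equation}
A sorted form of the second expression appears in \cite[Remark~1]{condat26}.

\paragraph*{Remark (the formulas determine the solution)}
Suppose that some pair $(t,\bm\mu)$ satisfies \eqref{eq:sets}--\eqref{eq:t} with non-empty sets $\sM$ and $\sJ_i$. If the quotient in \eqref{eq:mu} is non-negative, then $i\in\sM$. If it is negative, then $\mu_i=0$ and $\sJ_i=\{1,\ldots,n\}$, so $i\notin\sM$. Hence \eqref{eq:identity} and \eqref{eq:t} give $\sum_i\mu_i\le1$, while \eqref{eq:mu} gives $\sum_j[u_{ij}-\lambda\mu_i]_+\le t$. The proof of Lemma~\ref{lem:lb} uses only these two facts and $\bm\mu\ge\bm 0$. The pair therefore satisfies \eqref{eq:max} and is the one in Proposition~\ref{prop:main}.

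\subsection{Convergence of the iterative algorithm}
Algorithm~\ref{alg} restates \cite[Algorithm~2]{bejar}, with the zero solution handled by Corollary~\ref{cor:zero}. Its update is also the Newton-type step of \cite{chau}. We recall that if $\bm u\ge\bm 0$ and $\norm{\bm u}_1>t>0$, the projection of $\bm u$ onto the $\ell_1$ ball of radius $t$ is $[\bm u-s\bm 1]_+$, where $s>0$ makes the entries sum to $t$ \cite{condat16}. This is also the single-row case of Corollary~\ref{cor:proj} and \eqref{eq:mu}.

\begin{algorithm}
\caption{The iteration of B\'ejar, Dokmani\'c, and Vidal}
\label{alg}
\begin{algorithmic}[1]
\STATE If $\norm{\bm V}_{\infty,1}\le\lambda$, return $\bm 0$
\STATE Choose $0<t\le t^\star$, for instance the second bound in \eqref{eq:bounds}
\REPEAT
\STATE $\sM\gets\{i:\norm{\bm u_i}_1>t\}$
\STATE For $i\in\sM$, let $[\bm u_i-s_i\bm 1]_+$ be the projection of $\bm u_i$ onto the $\ell_1$ ball of radius $t$, and let $\sJ_i$ be its support
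\STATE For $i\notin\sM$, let $s_i=0$
\STATE $t\gets T(\sM,\sJ)$
\UNTIL{$\sM$ and $\sJ$ are the same as in the previous pass}
\STATE Return $\sign(\bm V)\odot[\bm U-\bm 1\bm s^{\mathsf T}]_+$
\end{algorithmic}
\end{algorithm}

The convergence argument follows the monotonicity idea of \cite[Proposition~2]{bejar}. Lemma~\ref{lem:lb} supplies a step left implicit there, namely that an update never exceeds $t^\star$. The count $nm$ is also known; see \cite[Section~2]{condat26}.

\begin{proposition}[Finite convergence]
Algorithm~\ref{alg} returns $\bm X^\star$. It makes at most $nm$ passes before the one that detects repeated sets.
\end{proposition}
\begin{proof}
Assume $\norm{\bm V}_{\infty,1}>\lambda$, so that $\sum_i\theta_i=\lambda$, and consider a pass that starts from $0<t\le t^\star$. If $\theta_i>0$, then $\sum_j[u_{ij}-\theta_i]_+=t^\star\ge t$ by \eqref{eq:equalities}. The function $s\mapsto\sum_j[u_{ij}-s]_+$ decreases strictly as long as it is positive. Hence $i\in\sM$ and $s_i\ge\theta_i$, with strict inequality if $t<t^\star$. It follows that $\sM$ is non-empty, that $s_i\ge\theta_i$ for all $i$, and that $\sum_is_i\ge\lambda$.

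For $i\in\sM$ we have $s_i=(\sum_{j\in\sJ_i}u_{ij}-t)/|\sJ_i|$. If $t^+$ is the updated value, \eqref{eq:identity} shows that $t^+-t$ has the sign of $\sum_is_i-\lambda$. Together with Lemma~\ref{lem:lb}, this gives $t\le t^+\le t^\star$, so the argument applies to every pass.

As $t$ increases, $\sM$ can only shrink, and the sets $\sJ_i$ of the remaining columns can only grow. Give column $i$ the score $|\sJ_i|$ if $i\in\sM$, and $n+1$ otherwise. The total score lies between $m$ and $m(n+1)-1$, and it rises whenever the sets change. Thus the sets repeat by pass $nm+1$. In the pass where they repeat we have $t^+=t$, so $\sum_is_i=\lambda=\sum_i\theta_i$. Since $s_i\ge\theta_i$, this forces $s_i=\theta_i$ for all $i$, and the output is \eqref{eq:X}.
\end{proof}

\section{Conclusions}
We have derived the formula of B\'ejar, Dokmani\'c, and Vidal for the $\ell_{1,\infty}$ proximal operator from two perturbations of its minimizer. Once the thresholds are defined as the largest residuals of the columns, the three equalities forced by \eqref{eq:chain} give the soft-thresholding form, the thresholds, and the norm of the solution. Evaluating the formula for the norm on arbitrary sets always gives a lower bound. This accounts for both bounds of \cite{bejar} and keeps their iteration from overshooting.

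\end{document}
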